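\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\A{\mathbf A}\def\cc{\mathbf c}\def\x{\mathbf x}\def\y{\mathbf y}
\def\G{\mathbf G}\def\V{\mathbf V}\def\W{\mathbf W}\def\M{\mathbf M}
\def\SS{\mathbf S}\def\Lik{\mathcal L}

\title{The complexity of the E-step in the multipartite loglinear graph model and in other block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The E-step of the EM algorithm for block models is generally regarded as intractable. We study its worst-case complexity for a fixed number of clusters, $n$ vertices, and edge odds of order $n^{-\gamma}$. In the multipartite loglinear model, the likelihood and the E-step can be computed on every graph to any fixed inverse polynomial relative error. The time is polynomial if $\gamma>0$, and $n^{O(\ln n)}$ if $\gamma=0$. Under the Exponential Time Hypothesis, the latter cannot be made polynomial for five clusters.

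For $0\le\gamma<1$ we prove two converses. Every other symmetric analytic rule for combining the affinities of two vertices makes these tasks NP-hard under randomized reductions. So does every stochastic block model whose matrix of odds is not of rank one. In both cases it is hard to find even the log-likelihood within $n^{2-\gamma-\delta}$, for any $\delta>0$. At bounded average degree, the variational lower bound is within $O(\ln n)$ of the log-likelihood in the multipartite model. It misses by order $n$ on typical graphs of every stochastic block model whose odds are not of rank one.

\section{Introduction}

A block model is a mixture: the vertices are put into $k$ clusters at random, and the edges are drawn independently given the memberships. Its likelihood is a sum of $k^n$ terms, and the natural tool for fitting it is the EM algorithm~\cite{DLR}. The \textit{E-step} asks for the conditional law of the memberships of each vertex pair, given the graph. In an ordinary mixture the memberships stay independent after conditioning. In a graph, every pair of vertices, joined or not, may couple two of them.

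For this reason the EM algorithm itself has been confined to small graphs~\cite{SN}. Later methods use a variational approximation~\cite{Daudin}, belief propagation~\cite{Decelle}, or a pseudo-likelihood~\cite{Amini}. The variational method has been justified for graphs drawn from the stochastic block model with sufficiently large degrees, where the data nearly determine the memberships~\cite{Celisse,Bickel,Liu}. Such results do not compute the likelihood of a given graph at given parameters.

Bolla and Elbanna~\cite{BE} proposed an EM iteration for the \textit{multipartite loglinear model}, which is the $k$-$\beta$ model of~\cite{Csiszar}. Here vertex $i$ has a membership $c_i$ and an affinity $\beta_{iv}$ towards each cluster $v$, and
\begin{equation}\label{kbeta}
 \ln\frac{p_{ij}}{1-p_{ij}}=\beta_{ic_j}+\beta_{jc_i}.
\end{equation}
Their assignment step conditions on the current memberships of all other vertices and then rounds, so it is also a substitute for the E-step. The popularity adjusted block model~\cite{SC} likewise has one parameter for each vertex and cluster, but multiplies two of them to obtain a probability. Recent work on it concerns the recovery of the clusters~\cite{Yuan,Dreveton}.

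We show that the true E-step can be carried out in model~\eqref{kbeta}, and that this property singles the model out. Let $k$ be fixed, and let all edge odds be of order $n^{-\gamma}$.
\begin{itemize}
\item In model~\eqref{kbeta}, the likelihood and the E-step can be computed to relative error $n^{-C}$, for any fixed $C$. This takes polynomial time if $\gamma>0$ and quasi-polynomial time if $\gamma=0$. For $\gamma<1$, a symmetric analytic rule that is not a reparametrization of the sum in~\eqref{kbeta} makes both tasks hard (Theorem~\ref{main}).
\item For $\gamma<1$, a stochastic block model is tractable if its matrix of odds has rank one, and hard otherwise (Theorem~\ref{sbm}).
\item For $\gamma=0$ and $k=5$, model~\eqref{kbeta} has no polynomial algorithm under the Exponential Time Hypothesis (Theorem~\ref{eth}).
\item For $\gamma=1$, variational EM optimizes the log-likelihood of~\eqref{kbeta} up to an error $O(\ln n)$ in the objective. On typical graphs of a stochastic block model whose odds are not of rank one, the error is of order $n$ (Theorem~\ref{var}).
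\end{itemize}
Throughout, \textit{hard} means NP-hard under randomized polynomial reductions.

The starting point is a second reading of the sufficiency argument in~\cite{BE}. If $d_{iv}$ is the number of neighbours of $i$ in cluster $v$, then
$$
 \sum_{i<j}a_{ij}(\beta_{ic_j}+\beta_{jc_i})=\sum_{i,v}\beta_{iv}d_{iv}
 =\sum_i\Bigl(\sum_j a_{ij}\beta_{jc_i}\Bigr).
$$
The middle expression shows that the block degrees are sufficient for the affinities. The last one shows that the observed edges create no coupling between the memberships. Newman and Leicht~\cite{NL} used such a factorization in a mixture likelihood with factors for the present edges only. In~\eqref{kbeta} the normalizing factors still couple all pairs, and Theorem~\ref{eth} shows that this coupling is a real obstacle.

The closest result in counting complexity is the theorem of Bulatov and Grohe~\cite{BG}. By it, the partition function of a fixed positive symmetric interaction on the edges of a graph is \#P-hard to evaluate exactly, unless the interaction has rank one. That statement does not extend to approximation, since the ferromagnetic Ising model can be approximated~\cite{JS}. In a likelihood the absent edges interact too, and this yields a complete dichotomy for approximation. Our algorithm uses rounding and dynamic programming, as in~\cite{Dyer}. Low rank has been exploited for sampling Ising models in~\cite{KLR}, and for mean-field bounds in~\cite{Eldan}.

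Section~\ref{blocks} contains the general algorithm and the dichotomy for stochastic block models. Section~\ref{multi} treats the multipartite model. Consequences for the EM algorithm and its variational version are drawn in Section~\ref{appl}, and Section~\ref{conc} lists what remains open.

\section{The building blocks}\label{blocks}

A \textit{block model} is specified by an integer $k\ge2$, a rational $\gamma\ge0$, a compact box $\mathcal W\subset\R^m$ with rational corners, and functions $\theta_{uv}(w,w')=\theta_{vu}(w',w)$ $(1\le u,v\le k)$ that are real analytic near $\mathcal W^2$. These data are fixed, and the constants in $O(\cdot)$ may depend on them. Put $\rho=n^{-\gamma}$.

The parameters are a positive probability vector $\pi$ and points $w_1,\dots,w_n\in\mathcal W$. The memberships $\cc=(c_1,\dots,c_n)$ are independent with law $\pi$. Given $\cc$, the edges are independent with odds
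$$
 \frac{p_{ij}}{1-p_{ij}}=\rho\,e^{\theta_{c_ic_j}(w_i,w_j)} .
$$
The case $m=0$, in which $\theta$ is a constant matrix, is the \textit{stochastic block model}.

We use the Turing model of computation, with rational inputs of length polynomial in $n$. We assume that the $\theta_{uv}$ can be evaluated at rational points to any number of digits in polynomial time.

For a graph with adjacency matrix $\A=(a_{ij})$ and $e(\A)$ edges, the complete log-likelihood is
\begin{equation}\label{ell}
\begin{aligned}
 \ell(\cc)={}&\sum_i\ln\pi_{c_i}+e(\A)\ln\rho\\
 &+\sum_{i<j}\Bigl[a_{ij}\theta_{c_ic_j}(w_i,w_j)-\ln\bigl(1+\rho e^{\theta_{c_ic_j}(w_i,w_j)}\bigr)\Bigr].
\end{aligned}
\end{equation}
The likelihood is $\Lik=\sum_\cc e^{\ell(\cc)}$, and the E-step is the computation of the numbers
$$
 P_{ij}(u,v)=\P(c_i=u,\ c_j=v\mid\A).
$$
Write $H$ for entropy. By Gibbs' inequality, every law $\mu$ of the memberships satisfies
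\begin{equation}\label{gibbs}
 \E_\mu\ell+H(\mu)\le\ln\Lik ,
\end{equation}
with equality for the conditional law given $\A$. In particular,
\begin{equation}\label{three}
 \E(\ell\mid\A)\le\max_\cc\ell(\cc)\le\ln\Lik\le\E(\ell\mid\A)+n\ln k .
\end{equation}

\subsection{Additive models}\label{add}

Call the model \textit{additive} if $\theta_{uv}+\theta_{u'v'}=\theta_{uv'}+\theta_{u'v}$ on $\mathcal W^2$ for all $u,u',v,v'$. Then
$$
 \theta_{uv}(w,w')=f_u(w,w')+f_v(w',w),\qquad f_u=\theta_{u1}-\tfrac12\theta_{11}.
$$
Let $\SS$ be the symmetric $nk\times nk$ matrix with entries
$$
 S_{iu,jv}=\ln\bigl(1+\rho e^{\theta_{uv}(w_i,w_j)}\bigr),
$$
the case $i=j$ included. It does not depend on the graph, and its entries are $O(\rho)$. In an additive model, \eqref{ell} becomes
\begin{equation}\label{field}
 \ell(\cc)=\sum_ih_i(c_i)-\frac12\sum_{i,j}S_{ic_i,jc_j},
\end{equation}
where
$$
 h_i(u)=\ln\pi_u+\sum_ja_{ij}\bigl(\tfrac12\ln\rho+f_u(w_i,w_j)\bigr)+\tfrac12S_{iu,iu}.
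$$
Fix an integer $C\ge1$, which will govern the accuracy.

\begin{lemma}\label{rank}
The matrix $\SS$ is entrywise within $n^{-C-4}$ of a matrix of rank $O((\ln n)^m)$, uniformly in the parameters.
\end{lemma}

\begin{proof}
Extend $\theta_{uv}$ holomorphically to a complex neighbourhood of $\mathcal W^2$ on which it is bounded and $|\mathrm{Im}\,\theta_{uv}|<1$. There $1+\rho e^{\theta_{uv}}$ has real part at least 1. So its logarithm is holomorphic and bounded, uniformly in $0\le\rho\le1$.

By Cauchy's estimates, we can cut $\mathcal W$ into $O(1)$ boxes such that, on the product of any two, the Taylor polynomial of degree $D$ about the centre has error $O(2^{-D})$. As a function of $w$, this piecewise polynomial lies in a space of dimension $O(D^m)$ that does not depend on $w'$. Take $D=O(\ln n)$, and add the ranks of the $k^2$ blocks belonging to the pairs $u,v$.
\end{proof}

\begin{theorem}\label{algo}
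Consider an additive model, and let $r=r(n)$, $1\le r\le nk$, be such that $\SS$ is always entrywise within $n^{-C-4}$ of a matrix of rank at most $r$. Then, for every graph and all parameters, $\Lik$ and all $P_{ij}(u,v)$ can be computed deterministically to relative error $n^{-C}$ in time $n^{O(r)}$. In particular, quasi-polynomial time suffices in every additive model.
\end{theorem}

\begin{proof}
Keep the $r$ eigenvalues $\lambda_1,\dots,\lambda_r$ of $\SS$ of largest modulus, together with their unit eigenvectors. By the Eckart--Young theorem, this truncation changes $\SS$ by at most $kn^{-C-3}$ in spectral norm, and hence entrywise.

Round the coordinates of the eigenvectors to multiples of $1/T$, where $T=n^{C+5}$. Since $\lambda_a=O(n)$, this changes each entry by $O(rn/T)=O(n^{-C-3})$. We obtain integer vectors $z_i(u)\in[-T,T]^r$ such that
$$
 \tilde S_{iu,jv}:=T^{-2}\sum_{a=1}^r\lambda_a\,z_i(u)_a\,z_j(v)_a=S_{iu,jv}+O(n^{-C-3}).
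$$
Put $Z(\cc)=\sum_iz_i(c_i)$ and $q(z)=\frac12T^{-2}\sum_a\lambda_az_a^2$. By~\eqref{field},
\begin{equation}\label{approx}
 \ell(\cc)=\sum_ih_i(c_i)-q(Z(\cc))+O(n^{-C-1})
\end{equation}
uniformly in $\cc$.

All partial sums of $Z(\cc)$ lie in a set of $(2nT+1)^r=n^{O(r)}$ integer points. On this set, start with the indicator $\Lambda_0$ of the origin and compute
$$
 \Lambda_i(z)=\sum_{u=1}^ke^{h_i(u)}\Lambda_{i-1}(z-z_i(u)),\qquad i=1,\dots,n .
$$
Then $\Lambda_n(z)$ is the sum of $\exp\sum_ih_i(c_i)$ over all $\cc$ with $Z(\cc)=z$. Therefore
\begin{equation}\label{sum}
 \Lik=\bigl(1+O(n^{-C-1})\bigr)\sum_z\Lambda_n(z)e^{-q(z)} .
\end{equation}
Running the recursion with only the term $u$ at step $i$ and only the term $v$ at step $j$ gives $P_{ij}(u,v)\Lik$ with the same relative error.

The spectral decomposition is needed only to inverse polynomial backward error. The recursion adds nonnegative numbers, so floating point arithmetic with $O(\ln n)$ significant digits suffices. Bounded values of $n$ are handled by enumeration.
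\end{proof}

\subsection{Stochastic block models}\label{hom}

A constant symmetric matrix $\theta$ is additive if and only if $2\theta_{uv}=\theta_{uu}+\theta_{vv}$ for all $u,v$. Equivalently, the matrix $(e^{\theta_{uv}})$ has rank one. The model is then a mixture of the $\alpha$ models considered in~\cite{BE}, in which the odds have the form $\alpha_i\alpha_j$.

\begin{theorem}\label{sbm}
Fix a stochastic block model with $0\le\gamma<1$, and fix $\pi$. If $(e^{\theta_{uv}})$ has rank one, then $\Lik$ and all $P_{ij}(u,v)$ can be computed to relative error $n^{-C}$ in polynomial time. Otherwise, for every $\delta>0$, each of the following tasks is NP-hard under randomized polynomial reductions:
\begin{itemize}
\item[(a)] finding $\ln\Lik$ with additive error at most $\rho n^{2-\delta}$;
\item[(b)] finding all $P_{ij}(u,v)$ with additive error at most $n^{-\delta}$.
\end{itemize}
This holds even for graphs with $O(\rho n^2)$ edges.
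\end{theorem}

On such graphs $\ln\Lik=e(\A)\ln\rho+O(\rho n^2)$. Thus (a) says that this trivial estimate cannot be improved by any power of $n$.

\begin{proof}
The first assertion follows from Theorem~\ref{algo} with $r=k$. Suppose that $\theta$ is not additive. Merging clusters with identical rows of $\theta$ does not change $\Lik$ and only adds up some of the $P_{ij}(u,v)$. So we may assume that the rows are distinct.

Define
$$
 s_\rho(t)=\rho^{-1}\ln(1+\rho e^t),\qquad s_0(t)=e^t,\qquad g_\rho(\alpha,t)=\alpha t-s_\rho(t).
$$
On bounded intervals the functions $s_\rho$ are strongly convex, uniformly in $0\le\rho\le1$. Hence there is a $\kappa>0$ such that
\begin{equation}\label{conv}
 g_\rho(s_\rho'(t),t)-g_\rho(s_\rho'(t),t')\ge\kappa
\end{equation}
whenever $t\ne t'$ are entries of $\theta$. Let $\rho_*=\lim_n\rho\in\{0,1\}$, and let $U$ be the range of $s'_{\rho_*}$. Thus $U=(0,1)$ if $\gamma=0$, and $U=(0,\infty)$ otherwise.

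The graph will contain many \textit{anchor} vertices whose memberships are forced. Through its edges to the anchors, each remaining vertex will be left with a choice between two clusters. We first find out which choices can be offered.

\medskip\noindent\textit{Step I. Ties.}
Given positive integer weights $\omega_y$, consider the affine functions
$$
 G_x(\alpha)=\sum_{y=1}^k\omega_y\,g_{\rho_*}(\alpha_y,\theta_{xy}),\qquad\alpha\in U^k,\quad x=1,\dots,k .
$$
Their gradients are distinct. By~\eqref{conv}, $G_x$ is strictly the largest of them at the point $\alpha^x=(s'_{\rho_*}(\theta_{xy}))_y$. Call $x\ne x'$ \textit{neighbours} if at some point of $U^k$ the functions $G_x$ and $G_{x'}$ are equal and strictly larger than all the others.

No three of the functions agree on a hyperplane. Otherwise one of the three would be a convex combination of the other two, and could never be strictly the largest. So the triple ties lie in finitely many affine subspaces of codimension at least two, and a generic small translate of any segment avoids them. Along such a translate, the lead always passes from a cluster to a neighbour. Taking the segment from $\alpha^x$ to $\alpha^{x'}$ shows that the graph of the neighbour relation is connected, for any weights.

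We claim that, for suitable weights, there are neighbours $y_0,y_1$ such that
\begin{equation}\label{pair}
 \theta_{y_1y_0}\ne\theta_{y_0y_0}\quad\text{and}\quad D(x):=\theta_{y_1x}-\theta_{y_0x}\ \text{ is not constant.}
\end{equation}
Take $u,v$ with $2\theta_{uv}-\theta_{uu}-\theta_{vv}\ne0$, and suppose first that this number is positive. Call two rows \textit{parallel} if they differ by a constant. The number is unchanged if $u$ or $v$ is replaced by a cluster with a parallel row. So we may assume that each of the two rows is the highest among the rows parallel to it. Since $\theta_{uv}>\min\{\theta_{uu},\theta_{vv}\}$, we can name the two clusters $y_0,y'$ so that $\theta_{y'y_0}>\theta_{y_0y_0}$.

Start at $\alpha^{y_0}$, and raise only the coordinate $y_0$, up to the value $s'_{\rho_*}(\theta_{y'y_0})$. If $\omega_{y_0}$ is large and the other weights are 1, then $G_{y'}>G_{y_0}$ at the endpoint, by~\eqref{conv}. So along a generic small translate of this segment, $y_0$ is overtaken by a neighbour $y_1$. The overtaking function has the larger slope, that is, $\theta_{y_1y_0}>\theta_{y_0y_0}$. If $D$ were constant, row $y_1$ would be parallel to row $y_0$ and higher, which is excluded. This gives~\eqref{pair}. If the number above is negative, use the lowest rows and lower the coordinate.

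Fix these weights. By connectedness, there are also neighbours $x_0,x_1$ with $D(x_1)>D(x_0)$.

\medskip\noindent\textit{Step II. The graph.}
We reduce from the NP-hard problem of finding the size $\mathrm{mc}$ of a maximum cut in a graph $\mathcal H$~\cite{GJS}. Each edge will be used in both orientations, as in the reduction to the cut norm in~\cite{AN}. Let $\mathcal H$ have $d$ vertices, with $d$ large. Put $L=d^K$ and $N=d^6L$, where the constant $K$ is chosen in Step~IV. The new graph has
\begin{itemize}
\item a \textit{small group} $X_a$ of $L$ vertices for each vertex $a$ of $\mathcal H$;
\item a \textit{large group} $Y_{ab}$ of $d^3L$ vertices for each ordered pair of adjacent $a,b$;
\item a group of $\omega_yN$ anchors for each cluster $y$.
\end{itemize}
There are at most $N/d$ non-anchors, and $n=\Theta(N)$. Join each pair $i,j$ independently with probability $\rho\alpha_{ij}$, where
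$$
 \alpha_{ij}=\begin{cases}
 s'_\rho(\theta_{yy'})&\text{for two anchors, of groups $y$ and $y'$,}\\
 s'_\rho(\theta_{y_0y_1})&\text{if both vertices lie in large groups,}\\
 3/4&\text{between $X_a$ and $Y_{ab}$,}\\
 1/4&\text{between $X_b$ and $Y_{ab}$,}\\
 1/2&\text{for all other pairs of non-anchors.}
 \end{cases}
$$

For a non-anchor $i$ and an anchor $j$ of group $y$, let $\alpha_{ij}=\alpha^{(i)}_y$. The vector $\alpha^{(i)}$ will be taken from a fixed closed ball in $U^k$. For a vertex of a small group, the ball is centred at a point witnessing that $x_0,x_1$ are neighbours. It is so small that on it $G_{x_0}$ and $G_{x_1}$ exceed all other $G_x$ by a positive margin. For the large groups, use $y_0,y_1$ instead.

From now on the $G_x$ are formed with $\rho$ in place of $\rho_*$. This shifts them by $o(1)$, so the margins persist. We will maximize
$$
 \bar\ell(\cc)=\sum_{i<j}g_\rho(\alpha_{ij},\theta_{c_ic_j}).
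$$

\medskip\noindent\textit{Step III. The maximum of $\bar\ell$.}
Call an anchor of group $y$ \textit{correct} if its membership is $y$. By~\eqref{conv}, making all anchors correct maximizes every term that belongs to two anchors. Take a maximizer $\cc$, and let $\varphi(y)$ be a most frequent membership in anchor group $y$. At least $N/k$ anchors of the group have this membership.

Suppose that $\theta_{\varphi(y)\varphi(y')}\ne\theta_{yy'}$ for some $y,y'$. Then making all anchors correct gains $\Omega(N^2)$ among the anchors and loses $O(N^2/d)$ elsewhere, a contradiction. So $\varphi$ preserves $\theta$. Since the rows are distinct, $\varphi$ is a permutation. Applying $\varphi^{-1}$ to all memberships does not change $\bar\ell$, so we may assume that $\varphi$ is the identity.

If an anchor of group $y$ has membership $x\ne y$, then $\theta_{xy'}\ne\theta_{yy'}$ for some $y'$. This anchor loses at least $\kappa$ against each of the at least $N/k$ correct anchors of group $y'$. So correcting all wrong anchors gains $\Omega(N)$ for each of them, and loses $O(N/d)$ for each. Hence all anchors are correct.

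The anchors now contribute $NG_{c_i}(\alpha^{(i)})$ for a non-anchor $i$. The other terms involving $i$ total $O(N/d)$. By the margins, $c_i\in\{x_0,x_1\}$ in the small groups and $c_i\in\{y_0,y_1\}$ in the large ones. Write $\sigma_i=-1$ for the first choice and $\sigma_i=1$ for the second.

On these configurations $\bar\ell$ is a multilinear polynomial of degree two in the $\sigma_i$. For $i$ in a small group, the linear coefficient of $\sigma_i$ is
$$
 \tfrac N2\,(G_{x_1}-G_{x_0})(\alpha^{(i)})+O(N/d),
$$
where the second term is explicit and does not depend on the vectors $\alpha^{(j)}$. On a fixed rational segment in the ball, the affine function $G_{x_1}-G_{x_0}$ takes all values in a fixed interval around 0. So we can choose $\alpha^{(i)}$, by solving one linear equation, to make the coefficient vanish. Do the same in the large groups. This completes the construction.

Let $\Sigma_X$ and $\Sigma_Y$ be the sums of the $\sigma_i$ over all small and all large groups, respectively. Let $\bar\sigma_a$ and $\bar\sigma_{ab}$ be their averages over $X_a$ and $Y_{ab}$. Then
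$$
 \bar\ell=K_0+\tfrac12J_X\Sigma_X^2+J_0\Sigma_X\Sigma_Y-\tfrac12J_Y\Sigma_Y^2
 +J_1d^3L^2\sum_{(a,b)}\bar\sigma_{ab}(\bar\sigma_a-\bar\sigma_b).
$$
Here $K_0$ is computable, $J_X$ and $J_0$ are $O(1)$, and $J_1=(D(x_1)-D(x_0))/16>0$. With $\alpha=s'_\rho(\theta_{y_0y_1})$, \eqref{conv} and~\eqref{pair} give
$$
 J_Y=\tfrac14\bigl[2g_\rho(\alpha,\theta_{y_0y_1})-g_\rho(\alpha,\theta_{y_0y_0})-g_\rho(\alpha,\theta_{y_1y_1})\bigr]\ge\kappa/4 .
$$

By completing the square, the three terms containing $\Sigma_X$ or $\Sigma_Y$ add up to at most $O(\Sigma_X^2)=O(d^2L^2)$. The last sum is at most $\sum_{(a,b)}|\bar\sigma_a-\bar\sigma_b|$. This convex function is maximized at a vertex of $[-1,1]^d$, so it is at most $4\,\mathrm{mc}$. The value $4\,\mathrm{mc}$ is attained with $\bar\sigma_{ab}=-\bar\sigma_{ba}\in\{-1,1\}$, and then $\Sigma_Y=0$. Consequently,
\begin{equation}\label{maxbar}
 \max_\cc\bar\ell(\cc)=K_0+4J_1d^3L^2\bigl(\mathrm{mc}+O(1/d)\bigr).
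\end{equation}

\medskip\noindent\textit{Step IV. From $\bar\ell$ to the likelihood.}
For fixed $\cc$, the sum $\sum_{i<j}(a_{ij}-\rho\alpha_{ij})\theta_{c_ic_j}$ has bounded independent centred terms and variance $O(\rho n^2)$. Also $\rho n\ge1$. By Bernstein's inequality and a union bound, with probability tending to 1 the sum is $O(\sqrt{\rho n^3})$ for all $k^n$ vectors $\cc$, and $e(\A)=O(\rho n^2)$. On this event, \eqref{ell} and~\eqref{three} give
$$
 \ln\Lik=e(\A)\ln\rho+\rho\max_\cc\bar\ell(\cc)+O\bigl(\rho n^{2-(1-\gamma)/2}\bigr).
$$

By~\eqref{maxbar}, one edge of the cut is worth $4J_1\rho d^3L^2=\Theta(\rho n^2/d^9)$. Choose $K$ so large that $d^9=o(n^{\min\{\delta,(1-\gamma)/2\}})$. Then an answer to~(a) determines $\mathrm{mc}$ by rounding. An answer to~(b) gives $\E(\ell\mid\A)$ within $O(\rho n^{2-\delta}+n)$, which suffices by~\eqref{three}.

Finally, $n$ is polynomial in $d$. Computing the edge probabilities within $n^{-3}$ changes the law of the graph by $o(1)$ in total variation, so the reduction runs in polynomial time.
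\end{proof}

\section{The multipartite graph model}\label{multi}

Now let each vertex carry one affinity towards each cluster, so that $\mathcal W=B^k$ for an interval $B$ of positive length. Let a symmetric analytic function $F$ combine the two affinities that are relevant to a pair:
\begin{equation}\label{F}
 \frac{p_{ij}}{1-p_{ij}}=\rho\,e^{F(w_{ic_j},\,w_{jc_i})}.
\end{equation}
If $F(x,y)=f(x)+f(y)$, this is the multipartite loglinear model~\eqref{kbeta}, with $\beta_{iv}=f(w_{iv})+\frac12\ln\rho$.

As in the assignment step of~\cite{BE}, the affinities stay attached to a vertex while its membership varies. For known memberships, every stochastic block model has the form~\eqref{kbeta}, but with affinities that depend on the membership of their owner. So this inclusion does not carry over to the mixtures, and the next theorem does not conflict with Theorem~\ref{sbm}.

\begin{theorem}\label{main}
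Fix a model of the form~\eqref{F}, with any $k\ge2$.
\begin{itemize}
\item[(i)] If $F(x,y)=f(x)+f(y)$ for some $f$, then $\Lik$ and all $P_{ij}(u,v)$ can be computed deterministically to relative error $n^{-C}$, for every graph and all parameters. The time is polynomial if $\gamma>0$, and $n^{O(\ln n)}$ if $\gamma=0$.
\item[(ii)] If $F$ is not of this form and $0\le\gamma<1$, then tasks (a) and (b) of Theorem~\ref{sbm} are hard for every $\delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The model is additive. With $b_{iv}=e^{\beta_{iv}}$, the block of $\SS$ belonging to $u,v$ has entries $\ln(1+b_{iv}b_{ju})$. It depends on one scalar for each row and one for each column. So the proof of Lemma~\ref{rank} applies with $m=1$, and gives $r=O(\ln n)$. If $\gamma>0$, then
$$
 \ln(1+b_{iv}b_{ju})=\sum_{t=1}^D\frac{(-1)^{t+1}}t\,b_{iv}^t\,b_{ju}^t+O\bigl(n^{-\gamma(D+1)}\bigr).
$$
With $D=\lceil(C+4)/\gamma\rceil$, we may take $r=k^2D$ for large $n$. Apply Theorem~\ref{algo}.

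(ii) There are rational $x,y\in B$ with $2F(x,y)\ne F(x,x)+F(y,y)$, since otherwise $f(x)=F(x,x)/2$ would do. Give every vertex the affinities $(x,y,\dots,y)$. The result is a stochastic block model that is not additive, and Theorem~\ref{sbm} applies.
\end{proof}

We now show that the dense case of (i) cannot be made polynomial. The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $t$ variables cannot be solved in time $O(2^{\varepsilon t})$. It implies the same for 3-colouring a graph on $t$ vertices~\cite{IPZ}.

We use the following standard consequence; see~\cite{CHKX}. There is no constant $C'$ such that, for every fixed $p$, the existence of a $p$-clique in a graph on $N$ vertices can be decided in time $O(N^{C'})$. Indeed, splitting the $t$ vertices into $p$ parts and listing the colourings of each part turns 3-colouring into a $p$-clique problem with $N\le p\,3^{\lceil t/p\rceil}$.

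\begin{theorem}\label{eth}
Consider model~\eqref{kbeta} with $k=5$, uniform $\pi$, and all $\beta_{iv}\in[-1,1]$. Under ETH, no deterministic polynomial algorithm finds $\ln\Lik$ with additive error at most $n$, or all $P_{ij}(u,v)$ with additive error at most $1/n$.
\end{theorem}

By~\eqref{field}, the graph supplies only terms that depend on single memberships. All interactions in the reduction must therefore come from the normalizing factors.

\begin{proof}
Fix $p\ge3$ and a graph on $\{1,\dots,N\}$. In this proof, constants may depend on $p$ but not on $N$. Write $s(t)=\ln(1+e^t)$.

\medskip\noindent\textit{Step I. Cliques as a quadratic program.}
Put $R=6N^3$, and encode the vertex $v$ by $[v]=(v+2Nv^2)/R$. The sum $[v]+[v']$ lies in $[0,1]$. It determines $v+v'$ and $v^2+v'^2$, and hence the unordered pair $v,v'$.

Introduce $d=p+\binom p2$ variables $y_a$ and $y_{ab}$ $(1\le a<b\le p)$. The \textit{allowed values} of $y_a$ are the numbers $[v]$. Those of $y_{ab}$ are the numbers $[v]+[v']$ with $v,v'$ adjacent. A $p$-clique exists if and only if the equations $y_{ab}-y_a-y_b=0$ have a solution in allowed values. Number the variables as $y_1,\dots,y_d$, and write the equations as $\M\y=0$. Fix a rational $\eta>0$ for which
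$$
 \W=\mathbf I-\eta\M^T\M
$$
is positive definite. This matrix depends only on $p$.

At multiples $y$ of $1/R$, let $f_t(y)=-y^2/2$ if $y$ is allowed for the $t$th variable, and $f_t(y)=-y^2/2-1/(4R^2)$ otherwise. Interpolate linearly between these points. The second differences are at most $-1/(2R^2)$, so $f_t$ is concave on $[0,1]$. Its slopes are $O(1)$.

The function $y^2/2+f_t(y)$ is nonpositive and vanishes at the allowed values. At distance at least $1/(4R)$ from them, it is at most $-1/(16R^2)$. Indeed, such a point is either that far from all multiples of $1/R$, or within $1/(4R)$ of a multiple that is not allowed. Define
$$
 \Psi_0(\y)=\tfrac12\y^T\W\y+\sum_tf_t(y_t)=\sum_t\bigl(\tfrac12y_t^2+f_t(y_t)\bigr)-\tfrac\eta2\|\M\y\|^2 .
$$
If there is no $p$-clique and every $y_t$ is within $1/(4R)$ of an allowed value, then some coordinate of $\M\y$ has modulus at least $1/(4R)$. So, for a constant $\kappa>0$,
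\begin{equation}\label{gap}
 \max_{[0,1]^d}\Psi_0=0\ \text{ if there is a $p$-clique},\qquad
 \max_{[0,1]^d}\Psi_0\le-\kappa/R^2\ \text{ otherwise.}
\end{equation}

\medskip\noindent\textit{Step II. Producing $\W$ from the logistic function.}
For oriented intervals $I,I'$, put
$$
 \langle I,I'\rangle=\int_I\int_{I'}s''(t+t')\,dt'\,dt .
$$
This is the mixed difference of $s(t+t')$ at the endpoints. Let $\zeta_l=l/(2d)$. For $1\le l\le d$ and $0\le h\le d-1$, define
$$
 I_l=[-\zeta_l,\zeta_l],\qquad I_{hl}=[-\zeta_l-h\delta,\ \zeta_l+h\delta],\qquad K_{hl}=[\xi_h,\ \xi_h+\varepsilon x_{hl}].
$$
Let $\G$ be the $d^2\times d^2$ matrix $(\langle I_{hl},I_{h'l'}\rangle)$, and let $\V$ be the $d\times d^2$ matrix $(\langle I_t,K_{hl}\rangle)$. We claim that $\delta$, $\varepsilon$, the $\xi_h$ and $\mathbf X=(x_{hl})$ can be chosen so that all the intervals lie in $[-1,1]$, the matrix $\G$ is positive definite, and for some $\lambda>0$
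\begin{equation}\label{schur}
 \V\G^{-1}\V^T=\lambda\W,\qquad\|\G^{-1}\V^T\y\|_\infty\le\tfrac12\quad(\y\in[0,1]^d).
\end{equation}

The logistic density $s''$ has the positive Fourier transform $\chi(\omega)=\pi\omega/\sinh\pi\omega$. Hence
$$
 \langle[-\zeta,\zeta],[-\zeta',\zeta']\rangle=\frac1{2\pi}\int\psi_\zeta\,\psi_{\zeta'}\,\chi\,d\omega,
 \qquad\psi_\zeta(\omega)=\frac{2\sin\zeta\omega}\omega .
$$
The map $\zeta\mapsto\psi_\zeta$ is smooth with values in $L^2(\chi\,d\omega/2\pi)$. Its derivatives of orders $0,\dots,d-1$ at $\zeta_1,\dots,\zeta_d$ are linearly independent, because the functions $\omega^he^{\pm i\zeta_l\omega}$ are. Let $\tilde\G$ be the positive definite Gram matrix of these derivatives.

Let $\mathbf D$ be the invertible matrix that turns the values of a function at the points $\zeta_l+h\delta$ into its forward differences of order $h$ at $\zeta_l$, divided by $\delta^h$. As $\delta\to0$, we have $\mathbf D\G\mathbf D^T\to\tilde\G$. So $\G$ is positive definite for small $\delta$, and
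$$
 \G^{-1}=\mathbf D^T\bigl(\tilde\G^{-1}+o(1)\bigr)\mathbf D .
$$
In the limit of $\delta^{d-1}\mathbf D$, only the differences of order $d-1$ survive. Therefore
$$
 \delta^{2d-2}(\G^{-1})_{hl,h'l'}\longrightarrow\nu_h\,\Gamma_{ll'}\,\nu_{h'},\qquad\nu_h=(-1)^h\binom{d-1}h ,
$$
where $\Gamma$ is a principal submatrix of $\tilde\G^{-1}$, and so is positive definite.

Next, $V_{t,hl}$ is the integral over $K_{hl}$ of
$$
 \phi_t(\xi)=s'(\xi+\zeta_t)-s'(\xi-\zeta_t).
$$
These analytic functions have the linearly independent Fourier transforms $\psi_{\zeta_t}\chi$. So they are linearly independent on $(0,1/2)$, and there are rational $\xi_0,\dots,\xi_{d-1}$ in this interval for which $\Phi=(\phi_t(\xi_h)\nu_h)_{t,h}$ is invertible. As $\delta,\varepsilon\to0$,
$$
 \mathcal T(\mathbf X):=\delta^{2d-2}\varepsilon^{-2}\,\V\G^{-1}\V^T\longrightarrow\Phi\mathbf X\Gamma\mathbf X^T\Phi^T ,
$$
locally uniformly in $\mathbf X$ and together with the first derivatives.

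The limiting map takes the value $\W$ at $\mathbf X_0=\Phi^{-1}\W^{1/2}\Gamma^{-1/2}$. Since $\mathbf X_0$ is invertible, the derivative there maps onto the symmetric matrices. Let $\mathcal R$ be a right inverse of this derivative, and consider the map
$$
 \mathbf Y\longmapsto\mathbf Y+\W-\mathcal T(\mathbf X_0+\mathcal R\mathbf Y)
$$
on symmetric matrices. In the limit it fixes 0 and has derivative 0 there. So for all sufficiently small $\delta,\varepsilon$ it is a contraction of a fixed small ball into itself. This remains true if $\mathbf X_0$ and $\mathcal R$ are replaced by close rational approximations. Its fixed point gives the identity in~\eqref{schur}, with $\lambda=\varepsilon^2\delta^{2-2d}$.

Fix a small rational $\delta$. Since $\V=O(\varepsilon)$ on the ball, a small enough rational $\varepsilon$ also gives the inequality in~\eqref{schur}. This proves the claim. All these choices depend only on $p$. Iterating the contraction computes $\mathbf X$ to any number of digits in polynomial time.

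\medskip\noindent\textit{Step III. The graph.}
Put $L=R^3$ and $N_0=8C_0L$, where $C_0$ is a large integer constant. There are three kinds of vertices.
\begin{itemize}
\item For each pair $h,l$, take $L$ \textit{mediators} with $[\beta_{i1},\beta_{i2}]=I_{hl}$, $[\beta_{i3},\beta_{i4}]=K_{hl}$ and $\beta_{i5}=0$.
\item For each $t$, take $L$ \textit{carriers} with $[\beta_{i1},\beta_{i2}]=I_t$ and $\beta_{i3}=\beta_{i4}=\beta_{i5}=0$.
\item For each $v=1,\dots,4$, take $N_0$ anchors with $\beta_{jv}=1$, $\beta_{j5}=-1$, and the other affinities 0.
\end{itemize}
Every edge will join an anchor to a non-anchor. Note that $n=\Theta(L)$.

Moving an anchor into cluster 5 gains at least $s(-1)-s(-2)>0$ against each other anchor. It loses at most 1 against each non-anchor. So for large $C_0$, all anchors lie in cluster 5 at a maximum of $\ell$.

Suppose that a non-anchor is joined to $e_v\ge N_0/2$ anchors of group $v$, for each $v$. If it lies in a cluster $u\le4$, its pairs with the anchors contribute
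$$
 e_u-N_0\bigl(s(1)+3s(0)\bigr)\ge-2.9N_0 .
$$
If it lies in cluster 5, they contribute $-\sum_ve_v-4N_0s(-1)\le-3.2N_0$. We take
$$
 (e_1,e_2,e_3,e_4)=\begin{cases}
 (\frac34N_0,\ \frac34N_0+n_i,\ \frac12N_0,\ \frac12N_0)&\text{for a mediator $i$,}\\[2pt]
 (\frac12N_0,\ \frac12N_0,\ \frac34N_0,\ \frac34N_0+n_i)&\text{for a carrier $i$,}
 \end{cases}
$$
with integers $|n_i|\le C_0L$ still to be chosen. The pairs of $i$ with other non-anchors contribute $O(L)$, with a constant independent of $C_0$. So at a maximum the mediators lie in clusters 1 and 2, and the carriers in clusters 3 and 4. Put $z_i=1$ if $c_i\in\{2,4\}$, and $z_i=0$ otherwise.

On these configurations $\ell$ is a multilinear polynomial of degree two in the $z_i$. Two non-anchors contribute $-s(\beta_{ic_j}+\beta_{jc_i})$. So the coefficient of $z_iz_j$ is $-G_{hl,h'l'}$ for two mediators, $-V_{t,hl}$ for a carrier and a mediator, and 0 for two carriers. The linear coefficient of $z_i$ is $n_i$ plus an explicit number that is $O(L)$, independently of $C_0$. By the choice of $n_i$, we can therefore prescribe linear coefficients of size $O(L)$, each with error at most 1.

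Let $y_t$ be the average of the $z_i$ over carrier group $t$. Let $\x\in[-\frac12,\frac12]^{d^2}$ list the averages over the mediator groups, each decreased by $\frac12$. Choose the linear coefficients so that the polynomial becomes
$$
 L^2\bigl(-\tfrac12\x^T\G\x-\y^T\V\x\bigr)
$$
plus a constant. Then add $\lambda L^2\bigl(f_t(j/L)-f_t((j-1)/L)\bigr)=O(L)$ to the coefficient of the $j$th carrier of group $t$. By concavity, these additions are nonincreasing in $j$. So for given $y_t$, their largest total is $\lambda L^2(f_t(y_t)-f_t(0))$.

Rounding the $n_i$ costs $O(L)$. So does passing from the grid of mesh $1/L$ to continuous variables. Hence, with a computable $K_1$,
$$
\begin{aligned}
 \max_\cc\ell(\cc)&=K_1+L^2\max_{\x,\y}\Bigl[-\tfrac12\x^T\G\x-\y^T\V\x+\lambda\sum_tf_t(y_t)\Bigr]+O(L)\\
 &=K_1+\lambda L^2\max_\y\Psi_0(\y)+O(L).
\end{aligned}
$$
The second line uses~\eqref{schur}, which also ensures that the unconstrained maximizer $\x=-\G^{-1}\V^T\y$ is feasible. Rounding the affinities to precision $L^{-2}$ changes $\ell$ by $O(1)$.

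By~\eqref{gap}, the two cases differ by at least $\lambda\kappa LR$. By~\eqref{three}, either algorithm in the theorem would give $\max\ell$ within $O(L)$, and would distinguish the cases for large $N$. Since $n=O(N^9)$, it would decide the $p$-clique problem in time $O(N^{C'})$, with $C'$ independent of $p$. This contradicts ETH.
\end{proof}

\section{Applications}\label{appl}

First consider the EM algorithm for the multipartite model, with $F(x,y)=x+y$. The conditional expectation of the complete log-likelihood is determined by the $P_{ij}(u,v)$. Its maximizer in $\pi$ is the average of the conditional laws of the $c_i$. In the affinities, one has to maximize
$$
 \sum_{i<j}\sum_{u,v}P_{ij}(u,v)\Bigl[a_{ij}(w_{iv}+w_{ju})-\ln\bigl(1+\rho e^{w_{iv}+w_{ju}}\bigr)\Bigr]
$$
over a box, and this function is concave. So, by Theorem~\ref{main}, for $\gamma>0$ one iteration of the true EM algorithm can be performed in polynomial time to any fixed inverse polynomial accuracy. The monotonicity of the likelihood~\cite{DLR} then holds up to the numerical error.

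In practice one uses variational EM, which replaces $\ln\Lik$ by the lower bound
$$
 \mathcal J=\max_\tau\bigl[\E_\tau\ell+H(\tau)\bigr],
$$
where $\tau$ runs over the product laws of the memberships. The next theorem measures the loss.

\begin{theorem}\label{var}
\leavevmode
\begin{itemize}
\item[(i)] Let $\gamma>0$. In the multipartite loglinear model, and in stochastic block models with odds of rank one,
$$
 0\le\ln\Lik-\mathcal J=O(n^{1-\gamma}+\ln n),
$$
uniformly over all graphs and all parameters.
\item[(ii)] Fix $\pi$ and a stochastic block model with $\gamma=1$ whose odds are not of rank one. There is a $\kappa>0$ such that a graph drawn from the model satisfies $\ln\Lik-\mathcal J\ge\kappa n$ with probability tending to 1.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use the proof of Theorem~\ref{algo}, with $C=1$ and $r=O(1)$. Let $z$ give the largest term in~\eqref{sum}, so that
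$$
 \ln\Lik\le\ln\Lambda_n(z)-q(z)+O(\ln n).
$$
Let $\mu$ be the law proportional to $\exp\sum_ih_i(c_i)$ on the set $\{Z(\cc)=z\}$, and let $\tau$ be the product of its marginals. By the subadditivity of entropy,
$$
 \ln\Lambda_n(z)=\E_\mu\sum_ih_i(c_i)+H(\mu)\le\E_\tau\sum_ih_i(c_i)+H(\tau).
$$
Moreover, $\E_\tau Z=z$. By independence, only the terms with $i=j$ contribute to $\E_\tau q(Z)-q(z)$. So this difference is at most $n\max|\tilde S|=O(\rho n+1)$. Together with~\eqref{approx}, this gives $\ln\Lik\le\E_\tau\ell+H(\tau)+O(\rho n+\ln n)$.

(ii) All edge probabilities are of order $1/n$. Given the memberships, the number of isolated edges has mean of order $n$ and variance $O(n)$. So there are $\Omega(n)$ of them with probability tending to 1.

Let $\tau$ attain $\mathcal J$. Optimality in the $i$th factor means that $\tau_i(u)$ is pro\-por\-tional to $\exp\E_\tau\ell(c_1,\dots,u,\dots,c_n)$, with $u$ in the $i$th place. If $i$ has degree one, changing $c_i$ changes $\ell$ by $O(1)$. Hence, for such $i$, all $\tau_i(u)$ are bounded below by a positive constant.

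Take $u,v$ with $\Delta=\theta_{uu}+\theta_{vv}-2\theta_{uv}\ne0$, and a small constant $\varepsilon$ of the same sign as $\Delta$. On each isolated edge, modify the joint law of the two memberships: add $\varepsilon$ at $(u,u)$ and $(v,v)$, and subtract it at $(u,v)$ and $(v,u)$. Keep the isolated edges independent of one another and of the remaining vertices.

The one-vertex marginals do not change, and neither does the joint law of any other pair. For each isolated edge, $\E\ell$ increases by $\varepsilon\Delta+O(1/n)$. The entropy decreases by the mutual information of the two endpoints, which is $O(\varepsilon^2)$. For small $\varepsilon$ the total gain is $\Omega(n)$, and~\eqref{gibbs} finishes the proof.
\end{proof}

Part (i) is uniform in the parameters, so it also holds for affinities fitted to the observed graph. For $\gamma=1$, a global maximizer of $\mathcal J$ over $\pi$ and all $nk$ affinities therefore maximizes the true log-likelihood up to $O(\ln n)$.

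Finally, we classify two familiar dense models.

\textit{The popularity adjusted block model}~\cite{SC} has $p_{ij}=w_{ic_j}w_{jc_i}$, where we take $B\subset(0,1)$. Here $F(x,y)=\ln\frac{xy}{1-xy}$, whose mixed derivative is $(1-xy)^{-2}\ne0$. By Theorem~\ref{main}, its likelihood and its E-step are hard.

\textit{The degree-corrected block model}~\cite{KN}, in its Bernoulli form, has $p_{ij}=w_iw_jq_{c_ic_j}\in(0,1)$. Let $w_i$ range over an interval of positive length. If all $w_i$ equal $w$, we obtain a stochastic block model, which is additive only if
$$
 (q_{uu}^{-1}-w^2)(q_{vv}^{-1}-w^2)=(q_{uv}^{-1}-w^2)^2\qquad\text{for all }u,v .
$$
This holds for all $w$ in the interval only if the matrix $q$ is constant. By Theorem~\ref{sbm}, the model is hard for every nonconstant $q$.

\section{Conclusions}\label{conc}

The additivity of the log-odds in the multipartite model makes the block degrees sufficient for the affinities. The same property makes the likelihood and the E-step computable, in polynomial time for $\gamma>0$ and in quasi-polynomial time for $\gamma=0$. For $0\le\gamma<1$, among the stochastic block models and the models of the form~\eqref{F}, every model without this property is hard.

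The exponent of our polynomial algorithm grows with $k^2/\gamma$, so for actual data the useful statement is the variational guarantee. None of the results says that the EM iteration reaches the global maximum of the likelihood. The hardness theorems concern worst-case graphs, and they do not exclude fast algorithms on graphs drawn from the fitted model.

Three cases remain open. In the dense multipartite model we do not know the exact complexity, nor whether it is polynomial for $2\le k\le4$. The reduction in Theorem~\ref{sbm} does not cover $\gamma=1$. Finally, we have not classified the general block models that are additive at every point $(w,w)$ but not at every point $(w,w')$.

\end{document}
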